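# Average quantile regression in one pass: optimal rates and the value of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average quantile regression (AQR) describes a response through a weighted average of its conditional quantiles. It includes expected shortfall and extremiles. We ask how accurately averages and linear coefficients of an AQR curve can be estimated from $n$ observations that are read once, with $M$ bits of memory. The quantile curves are $s$-smooth in $d$ covariates, and no conditional density is assumed. For every bounded coherent weight, polylogarithmic memory gives the root-$n$ rate when $s>d/2$. If the quantiles are unique, it also gives the limit law of an oracle that knows them. When $s\le d/2$, it gives the rate $n^{-s/d}$ up to logarithms. No amount of memory improves this exponent unless the weight is a polynomial. For a polynomial of degree $r$, the error is at least of order $\{n(M\wedge n)^{1/r}\}^{-s/d}$. Under a uniform design, this bound is attained up to logarithms when $s\le\min(1,d/4)$.

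## 1 Introduction

Regression beyond the mean is widely used in finance and environmental science, where the data often arrive as a stream or are spread over many machines. For least squares this causes no difficulty, because a few running sums suffice. Linear quantile and expectile regression can also be updated recursively, since each minimizes an expected loss.

Jiang, Jones, Yu and Wang (2025) proposed AQR as a family of coherent and comonotonically additive alternatives. They gave a distributed estimator under a single-index model for the whole conditional distribution, and suggested streaming data as a further application. The obstacle is that a model for an average of quantiles says little about the individual quantiles. These remain as nonparametric nuisance functions, and storing an $s$-smooth function of $d$ variables to accuracy $n^{-a}$ takes of order $n^{ad/s}$ bits. We show that this storage can be avoided, and we study what additional memory can buy.

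### 1.1 Average quantile regression with limited memory

Let $F(y|x)$ and $Q(u|x)$ be the conditional distribution and quantile functions of $Y$ given $X=x$. We fix the AQR level $\tau$ and write $J$ for its weight function. The AQR curve and our target are
$$
\xi(x)=\int_0^1Q(u|x)J(u)\,du,\qquad \theta=\mathrm E\{w(X)\xi(X)\},\tag{1.1}
$$
where $w$ is known and $|w|\le1$. The choice $w=1$ gives the average reported in the air quality study of Jiang et al. (2025). Letting $w$ run through the regressors gives the coefficients of a linear AQR model.

An *$M$-bit estimator* reads independent copies $(X_i,Y_i)$, $i\le n$, in order. It keeps a state in $\{0,1\}^M$, which it updates from the current observation and fresh randomness. The update rule is arbitrary and may depend on $i$ and $n$. The estimate is a function of the last state. Unrestricted estimators correspond to $M=\infty$.

Let $r$ be the degree of $J$, with $r=\infty$ if $J$ is not almost everywhere equal to a polynomial. We exclude $r=0$, which is mean regression. Our results concern the rate
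$$
\rho(n,M)=n^{-1/2}+\{n\,(M\wedge n)^{1/r}\}^{-s/d}.\tag{1.2}
$$

### 1.2 Earlier work on streaming data and nuisance functions

Chetverikov, Liu and Tsyvinski (2022) obtained root-$n$ inference for linear weighted-average quantile regression; see also Escanciano and Gazzei (2026). Li, Zhang and He (2026) treated expected shortfall without a linear quantile model. These methods start from a nonparametric fit. The online expected shortfall methods of Rao et al. (2026) and Wang et al. (2026) instead work with regression coefficients at both steps. Zhang and Simon (2021) and Quan and Lin (2022) showed that optimal one-pass estimation of a smooth function needs polynomial memory. To our knowledge, neither the small-memory upper bound nor the dependence on $r$ in (1.2) was known.

Our estimator uses the representation of Rockafellar and Uryasev (2002), minimum distance estimation (Yatracos, 1985), shallow ellipsoid cuts (Grötschel, Lovász and Schrijver, 1988) and multilevel Monte Carlo (Giles, 2008). Its coarse-to-fine structure is related to the forecaster of Gaillard and Gerchinovitz (2015).

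The lower bounds match distributions on small clusters of design points, as in variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026). They also use high-frequency perturbations, as in deconvolution (Fan, 1991). Lemma C.1 extends the streaming switching lemma of Jaeger and Tessaro (2019) and Dinur (2020) from pairs to multiple collisions, using the Hellinger method of Bar-Yossef et al. (2004).

### 1.3 The structure of the paper

Section 2 states the optimal rates and compares the standard weights. Section 3 constructs the estimators, and Section 4 concludes. The proofs are in the Supplementary material.

## 2 Optimal rates for AQR

### 2.1 Conditions and main result

Fix known constants $s>0$ and $L\ge1$. We use three conditions.

**C1.** $J$ is a bounded monotone probability density on $(0,1)$.

**C2.** $|Y|\le1$, and $X\in[0,1]^d$ has a density bounded by $L$.

**C3.** For each $u\in(0,1)$, the partial derivatives of $Q(u|\cdot)$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

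**Remark 2.1.** Every weight satisfying condition C1 of Jiang et al. (2025) satisfies our C1. Conditions C2 and C3 allow atoms and gaps in the conditional law. The design density may be unknown, rough, and zero on part of the cube.

Throughout, $n$ is large and $\lambda=\log n$. The positive constants $c,C$ depend only on $J,s,d,L$ and on any other parameters declared fixed. Let $\mathcal R(n,M)$ be the minimax root mean squared error of $M$-bit estimators of $\theta$, with $w=1$, over all laws satisfying C2–C3 with $X$ uniform.

**Theorem 2.1.** *Assume C1 and $1\le r\le\infty$.*

*(i) Let $\lambda\le M\le\infty$. If $r<\infty$, then $\mathcal R(n,M)\ge c\rho(n,M)$. If $r=\infty$, then for every fixed $\eta>0$,*
$$\mathcal R(n,M)\ge c\,(n^{-1/2}+n^{-s/d-\eta}).$$
*Both bounds hold even if $\xi$ is known to be constant.*

*(ii) If $M\ge\lambda^C$, then $\mathcal R(n,M)\le Cn^{-1/2}$ for $s>d/2$, and $\mathcal R(n,M)\le C\lambda^{9/2}n^{-s/d}$ for $s\le d/2$.*

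*(iii) If $M\ge\lambda^C$, $r<\infty$ and $s\le\min(1,d/4)$, then $\mathcal R(n,M)\le C\lambda^{3/2}\rho(n,M)$.*

For $M\ge\lambda^C$, it follows that $\mathcal R(n,M)=n^{o(1)}\rho(n,M)$ whenever $r=\infty$, or $s\ge d/2$, or $s\le\min(1,d/4)$, or $M=n^{o(1)}$.

### 2.2 Comparing risk measures

Theorem 2.1 separates the families of Jiang et al. (2025) as follows.

(1) Expected shortfall, generalized expected shortfall, the truncated Cauchy measure and the exponential spectral measure all have $r=\infty$, apart from their mean cases. For every $s$ and $d$, their minimax exponent is $\min(1/2,s/d)$. It is the same with polylogarithmic memory as with the full sample.

(2) The generalized extremile has $J(u)=(1+\alpha)(1-u)^\alpha$ with $\alpha=0.5\tau^{-1}-1$. It behaves as in (1) unless $\alpha$ is an integer. In that case $r=\alpha$, and $\xi(x)$ is the expected minimum of $r+1$ independent responses at $x$.

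(3) For Lipschitz quantile curves and $d\ge4$, the exponent is determined for every weight and every $M\ge\lambda^C$. Table 1 gives an example. The exponent is discontinuous in $\tau$, so the constants cannot be uniform in $\tau$.

**Table 1.** Minimax rates for $s=1$ and $d=4$, up to factors $n^{o(1)}$.

| Weight | $r$ | $M=\lambda^C$ | $M=\sqrt n$ | $M=\infty$ |
|---|---|---|---|---|
| Generalized extremile, $\tau=0.25$ | 1 | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ |
| Generalized extremile, $\tau=0.10$ | 4 | $n^{-1/4}$ | $n^{-9/32}$ | $n^{-5/16}$ |
| Generalized extremile, $\tau=0.20$ | $\infty$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Expected shortfall | $\infty$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

## 3 Estimation of AQR

### 3.1 A small-memory estimator for every weight

Replacing $Y$ by $-Y$ if necessary, we take $J$ non-decreasing. This preserves C3, because the Hölder ball is closed under pointwise limits. Put $\mu=dJ$ on $(0,1)$, with total mass $|\mu|$, and let $\ell_u(t,y)=(1-u)t+(y-t)_+$. The conditional mean of $\ell_u(t,Y)$ is minimized at $t=Q(u|x)$, with minimum $v_u(x)=\int_u^1Q(z|x)\,dz$ (Rockafellar and Uryasev, 2002). Hence
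$$
\xi(x)=J(0+)\mathrm E(Y|x)+\int v_u(x)\,\mu(du).\tag{3.1}
$$
Let $\mu_n$ be obtained from $\mu$ by rounding $u$ to the nearest point $u_n$ of the form $(i-1/2)/n$. This changes (3.1) by at most $C/n$.

The idea is to store only coarse quantile fits. Their bias is then estimated by repeatedly refining them near a random location and discarding the refinement.

At level $j$, divide $[0,1]^d$ into $m_j=2^{jd}$ dyadic cubes. On a cube $B$, let $\pi(x)\in\mathbb R^D$ list the monomials of degree less than $s$, in coordinates rescaled to $[0,1]^d$. By Taylor's theorem there are constants $R_0\ge C_0\ge1$ such that, for every $u$ and $B$, some $b^*$ satisfies
$$
|b^*|\le R_0/2,\qquad \sup_B|\pi^\top b^*-Q(u|\cdot)|\le\delta_j/2,\qquad\delta_j=C_02^{-js}.\tag{3.2}
$$
Set $\kappa=1/(12D)$ and $a_j=(2+1/\kappa)\delta_j$.

**Step 1: nested intervals.** Fix $u$. Suppose a polynomial has been fitted on each cube, and let $p_j(x)$ be the fit at level $j$. Put $t_0=0$ and $I_j(x)=[t_j(x)-a_j,t_j(x)+a_j]$. For $j\ge1$, take $t_j(x)$ to be the point nearest to $p_j(x)$ for which $I_j(x)\subset I_{j-1}(x)$. We call this sequence a *chain*. On a level-$j$ cube, $I_j$ depends only on the fits on that cube and its ancestors.

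**Step 2: pilot fits.** If $s>d/2$, let $j_0$ be the least integer with $2^{j_0(s-d/2)}\ge\lambda^4$. Otherwise let $j_0=0$. On each cube $B$ of level $1\le j\le j_0$, take a uniform $\delta_j/2$-net of $\{\pi^\top b:|b|\le R_0\}$, of size at most $C2^{jsD}$. For net elements $p,p'$, evaluated at $X$, let $\hat\Psi(p,p')$ be the sample mean of
$$
\mathbf 1_B(X)\big[\{\mathbf 1(Y\le p-2\delta_j)-u\}\mathbf 1(p-p'>3\delta_j)+\{u-\mathbf 1(Y\le p+2\delta_j)\}\mathbf 1(p'-p>3\delta_j)\big].
$$
The fit minimizes $\max_{p'}\hat\Psi(p,p')$ over $p$. Four counts per pair determine it for all $u$ at once. Let $\check t(x,u)$ and $\tilde t(x,u)$ be the centres $t_{j_0}$ obtained from the first $\lfloor\sqrt n\rfloor$ and the first $\lfloor n/2\rfloor$ observations, respectively.

**Step 3: a fit on one cube.** Given $u$, a level-$j$ cube $B$ and a budget $T\in[m_j,n]$, we use $R=\lceil C\lambda\rceil$ rounds of $T$ observations. We maintain an ellipsoid $\{b_0+Av:|v|\le1\}$, starting from the ball of radius $R_0$ about zero. Write $p=\pi^\top b_0$ and $\omega=|A^\top\pi|$.

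Partition the unit sphere into finitely many sets of diameter at most $\kappa$, and pick a point $\nu_i$ in the $i$th. Let $U_i$ consist of those $x\in B$ with $\omega(x)>\delta_j/\kappa$ for which $A^\top\pi(x)/\omega(x)$ is in the $i$th set. In each round, compute
$$
\sum\mathbf 1_{U_i}(X)\{\mathbf 1(Y\le p+4\kappa\omega)-u\},\qquad
\sum\mathbf 1_{U_i}(X)\{u-\mathbf 1(Y\le p-4\kappa\omega)\}.\tag{3.3}
$$
If no sum exceeds $H=(6LT\lambda/m_j)^{1/2}+3\lambda$, stop and return $p$. Otherwise take the first that does. Cut the ellipsoid by $\nu_i^\top v\le6\kappa$ for a sum of the first type, or by $\nu_i^\top v\ge-6\kappa$ for one of the second type. Continue with the smallest ellipsoid containing what remains. If the rounds run out, return the current $p$.

The list of cuts determines the ellipsoid, so this fit needs $O(\lambda)$ bits.

**Step 4: random refinements.** Let $j_1$ be the largest integer with $(R+1)m_{j_1}\le n/2$. For each $k\in\{j_0+1,\dots,j_1\}$ in parallel, divide the second half of the stream into *trials* of length $(R+1)m_k$.

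In each trial, draw $u$ from $\mu_n/|\mu|$. Draw a uniform level-$k$ cube $B_k$, with ancestors $B_j$. Use the first $Rm_k$ observations to extend the chain of $\tilde t$ along these cubes in two ways, both by Step 3. The chain $(I_j)$ uses budget $m_k$ up to level $k$. The chain $(I'_j)$ uses budget $m_{k-1}$ up to level $k-1$. Then replace $I_k$ by $\{t_k\}$ and set $I_k'=\{t'_{k-1}\}$.

Let $\Gamma_j(x,y)=\ell_u(g,y)-\ell_u(g',y)$, where $(g,g')$ is a closest pair in $I_j(x)\times I'_j(x)$. From its last $m_k$ observations, the trial returns
$$
W_k=|\mu|\sum_{j=j_0+1}^k\frac{m_j}{m_k}\sum_i\mathbf 1_{B_j}(X_i)\,w(X_i)\,(\Gamma_j-\Gamma_{j-1})(X_i,Y_i).\tag{3.4}
$$
Let $\bar W_k$ be the average over trials, and put $Z_i(t)=w(X_i)\int\ell_u\{t(X_i,u),Y_i\}\mu_n(du)$. The estimator is
$$
\hat\theta=J(0+)\operatorname*{ave}_{i\le n}w(X_i)Y_i+\operatorname*{ave}_{i>\sqrt n}Z_i(\check t)+\operatorname*{ave}_{i>n/2}\{Z_i(\tilde t)-Z_i(\check t)\}+\sum_k\bar W_k.\tag{3.5}
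$$
Running sums are kept to $C\lambda$ bits, which makes the total rounding error $O(1/n)$.

**Theorem 3.1.** *Assume C1–C3 and $|w|\le1$.*

*(i) If $s>d/2$, then $\hat\theta$ uses at most $\lambda^C$ bits and $\mathrm E(\hat\theta-\theta)^2\le C/n$.*

*(ii) If $s\le d/2$, then $\hat\theta$ uses at most $C\lambda^3$ bits and $\mathrm E(\hat\theta-\theta)^2\le C\lambda^9n^{-2s/d}$.*

An oracle that knows the conditional quantiles could use the response
$$Y^*=J(0+)Y+\int\ell_u\{Q(u|X),Y\}\,\mu(du),$$
whose conditional mean is $\xi(X)$.

**Theorem 3.2.** *Assume C1–C3 with $s>d/2$. Suppose that $Q(\cdot|x)$ is continuous at $u$ for $(P_X\otimes\mu)$-almost every $(x,u)$. Then*
$$\hat\theta=\frac1n\sum_{i=1}^nw(X_i)Y_i^*+o_p(n^{-1/2}).$$

**Remark 3.1.** Let $z=z(X)$ be a bounded vector of regressors with $\Sigma=\mathrm E(zz^\top)$ nonsingular, and let $\beta=\Sigma^{-1}\mathrm E\{z\xi(X)\}$. Apply (3.5) to each coordinate of $z$, and multiply by the inverse sample Gram matrix. Theorem 3.2 gives
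$$\sqrt n(\hat\beta-\beta)\xrightarrow{L}\mathrm N\big(0,\ \Sigma^{-1}\mathrm E\{zz^\top(Y^*-z^\top\beta)^2\}\Sigma^{-1}\big),$$
whether or not $\xi$ is linear.

**Remark 3.2.** In a distributed system, each machine can process its data and pass the state to the next. Both theorems then hold for any number of machines, with one message of polylogarithmic length per machine and no single-index assumption.

### 3.2 Using more memory for polynomial weights

Let $r<\infty$ and $w=1$, and let $X$ be uniform. The expected maximum of $j$ responses has weight $ju^{j-1}$. Hence $\xi(x)=\mathrm E\,K(Y_0,\dots,Y_r)$ for independent responses at $x$, where $K$ is a linear combination of maxima.

Let $K_\sigma$ be the convolution of $K$ with a smooth compactly supported probability kernel of width $\sigma$. Put $D_1=K_1$, and $D_\sigma=K_\sigma-K_{2\sigma}$ for dyadic $\sigma<1$. Fix an integer $1\le N\le n$ and let $\epsilon=(nN^{1/r})^{-s/d}$. We treat all dyadic $\sigma\in[\epsilon,1]$ in parallel.

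Divide $[0,1]^d$ into $m$ equal cubes, with $m\asymp(\epsilon\sigma)^{-d/(2s)}$. Divide the stream into blocks of length $2T$, where $T=\min(m,\lfloor n/2\rfloor)$. In each block, store the first $N_0=\min(N,T)$ observations. Attach to each of them the first $r$ observations in the second half of the block that fall in its cube. This succeeds with the known probability $\chi=P\{\mathrm{Bin}(T,1/m)\ge r\}$.

Score a completed tuple by $D_\sigma(Y_0,\dots,Y_r)/\chi$, and an incomplete one by zero. Average over tuples and blocks, and sum over $\sigma$, to obtain $\hat\theta_N$. Only cube indices and responses rounded to $C\lambda$ bits need to be stored.

**Theorem 3.3.** *Assume C1–C3, $r<\infty$, $w=1$, a uniform design and $s\le\min(1,d/4)$. Then $\hat\theta_N$ uses at most $CN\lambda^2$ bits and*
$$\mathrm E(\hat\theta_N-\theta)^2\le C\lambda^2(nN^{1/r})^{-2s/d}.$$

## 4 Conclusion

Averages and linear coefficients of AQR curves can be estimated in one pass without storing accurate quantile curves. For every non-polynomial weight, this costs nothing in the minimax exponent. Polynomial weights are different because $r+1$ responses at nearly the same covariate give a nearly unbiased estimate, and memory controls how many such tuples can be found.

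Some questions remain open. For polynomial weights with $\min(1,d/4)<s<d/2$, our exponents match only when $M=n^{o(1)}$. The lower bounds use highly concentrated conditional laws, so bounds on the conditional density may permit faster rates. We have treated $s$ and $d$ as fixed and known, and have not optimized running time or the powers of $\log n$.

## Supplementary material

Parts (ii) and (iii) of Theorem 2.1 follow from Theorems 3.1 and 3.3, the latter with $N=\lfloor M/(C\lambda^2)\rfloor\wedge n$. Part (i) is proved in Appendix C.

### Appendix A. Proofs of Theorems 3.1 and 3.2

Fix $u$, write $q=Q(u|\cdot)$, and suppress $x$ where convenient. We have $F(y)<u$ for $y<q$ and $F(y)\ge u$ for $y\ge q$. Also,
$$
\ell_u(t',y)-\ell_u(t,y)=\int_t^{t'}\{\mathbf 1(y\le z)-u\}\,dz.\tag{A.1}
$$
Without a density, a fit need not be close to $q$. We measure its error on the probability scale instead:
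$$
e_j=\{F(p_j-a_j)-u\}_++\{u-F(p_j+a_j)\}_+,\qquad\varepsilon_j(B)=\int_Be_j\,dP_X.
$$
Thus $e_j$ is the distance from $u$ to the interval $[F(p_j-a_j),F(p_j+a_j)]$.

**Lemma A.1.** *If $z\in I_{j-1}$ lies above $I_j$, then $F(z)-u\ge-e_j$. If it lies below $I_j$, then $F(z)-u\le e_j$. Consequently,*
$$
0\le\mathrm E\{\ell_u(t_j,Y)|x\}-v_u(x)\le a_j+2\sum_{i=1}^ja_{i-1}e_i(x).\tag{A.2}
$$

*Proof.* In the first case $I_j$ does not reach the top of $I_{j-1}$, so $t_j\ge p_j$ and $z>p_j+a_j$. The second case is symmetric. For (A.2), integrate $F-u$ from $q\in I_0$ to $t_j$, and split the integral over $I_j$ and the sets $I_{i-1}\setminus I_i$. ∎

**Lemma A.2.** *Let $B$ be a cube of level $j\ge1$.*

*(i) A pilot fit from $T\ge m_j$ observations satisfies $\mathrm E\varepsilon_j(B)^2\le Cj^2/(m_jT)$.*

*(ii) A Step 3 fit with budget $T$ satisfies $\mathrm E\varepsilon_j(B)^2\le C\lambda^2/(m_jT)$.*

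*Proof.* (i) Let $\Psi=\mathrm E\hat\Psi$, and choose $p^*$ in the net with $|p^*-q|\le\delta_j$ on $B$. Since $p^*-2\delta_j<q<p^*+2\delta_j$, we have $\Psi(p^*,p')\le0$ for all $p'$.

Now take any $p$. Where $p-p^*>3\delta_j$, we have $p-2\delta_j>q$, and hence $F(p-2\delta_j)-u\ge\{F(p-a_j)-u\}_+$. Elsewhere $p-a_j<q$, so this positive part vanishes. The other side is symmetric. The selected fit $\hat p$ therefore satisfies
$$
\varepsilon_j(B)\le\Psi(\hat p,p^*)\le2\max_{p,p'}|\hat\Psi-\Psi|.\tag{A.3}
$$
The summands of $\hat\Psi$ are bounded by one and have second moment at most $L/m_j$. The number of pairs is $e^{O(j)}$. Bernstein's inequality bounds the second moment of the maximum by $C\{j/(m_jT)+j^2/T^2\}$, which proves (i).

(ii) By Bernstein's inequality, outside an event of probability $CRn^{-3}$, every sum (3.3) is within $H$ of its mean given the earlier rounds. The exceptional event is negligible because $\varepsilon_j(B)\le L/m_j$. We work on its complement.

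Let $\mathcal B$ be the ball of radius $\delta_j/(2\sqrt D)$ about $b^*$. It lies in the initial ellipsoid, and each $b\in\mathcal B$ has $|\pi^\top b-q|\le\delta_j$ on $B$. Suppose that $\mathcal B$ lies in the current ellipsoid, and write $b=b_0+Av$. Then
$$
|(q-p)/\omega-\nu_i^\top v|<2\kappa\quad\text{on }U_i.\tag{A.4}
$$
If $\nu_i^\top v\ge6\kappa$, then $q>p+4\kappa\omega$ on $U_i$. The first sum in (3.3) then has non-positive mean and cannot exceed $H$. The second sum is symmetric. So no cut removes a point of $\mathcal B$.

We have $6\kappa=1/(2D)$. The set $\{|v|\le1,\ \nu^\top v\le1/(2D)\}$ lies in an ellipsoid whose volume is at most a factor $\gamma_D<1$ times that of the unit ball (Grötschel et al., 1988, Section 3.3). Since $\delta_j\ge n^{-s/d}$, the procedure must stop within $R$ rounds.

Consider the stopping round. Where $\omega\le\delta_j/\kappa$, we have $|p-q|\le\omega+\delta_j<a_j$, so $e_j=0$. On $U_i$, we use $e_j\le|F(p)-u|$ and apply (A.4) with $b=b^*$. If $\nu_i^\top v\ge2\kappa$, then $q>p$ and $\{F(p)-u\}_+=0$ throughout $U_i$. Otherwise $q<p+4\kappa\omega$ throughout $U_i$, and
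$$\int_{U_i}\{F(p)-u\}_+\,dP_X\le\int_{U_i}\{F(p+4\kappa\omega)-u\}\,dP_X\le2H/T.$$
The negative part is symmetric. Thus $\varepsilon_j(B)\le CH/T\le C\lambda(m_jT)^{-1/2}$. ∎

For the analysis, imagine that each trial fits every cube, independently of its choice of $B_k$. This does not change $W_k$. Let $\mathcal F$ denote the first half of the sample. For a depth-$k$ trial and a fresh pair $(X,Y)$, put
$$\theta_k=|\mu|\,\mathrm E[w(X)\ell_u\{t_k(X),Y\}\mid\mathcal F].$$
Define $\theta_{j_0}$ in the same way using $\tilde t$. Finally, let $\Lambda=\sum_{j=j_0+1}^{j_1}a_jm_j^{1/2}$.

**Lemma A.3.** $\mathrm E(W_k|\mathcal F)=\theta_k-\theta_{k-1}$ *and* $\mathrm EW_k^2\le C\lambda^4\Lambda^2/m_k$.

*Proof.* Averaging over $B_k$ replaces $m_j\mathbf 1_{B_j}$ by one. The sum (3.4) then telescopes, with $\Gamma_{j_0}=0$. The primed chain has the same conditional law as the unprimed chain of a depth-$(k-1)$ trial. This proves the first claim.

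By (A.1), $\Gamma_j$ is the signed integral of $\mathbf 1(y\le z)-u$ over the gap between $I_j$ and $I'_j$. The gaps increase with $j$ and keep their orientation. The part added at level $j$ lies in $I_{j-1}\cup I'_{j-1}$. Hence $\Delta_j=\Gamma_j-\Gamma_{j-1}$ satisfies $|\Delta_j|\le4a_{j-1}$.

For $j<k$, a point of the gap lies above one interval and below the other. With the fits held fixed, Lemma A.1 therefore gives
$$
|\mathrm E(\Delta_j|X=x)|\le4a_{j-1}\sum_{i\le j}\{e_i(x)+e_i'(x)\}.\tag{A.5}
$$
Given the fits, the $j$th term of $W_k/|\mu|$ has second moment at most
$$
m_j\sum_{B\text{ of level }j}\Big\{\int_B|\mathrm E(\Delta_j|x)|\,dP_X\Big\}^2+16a_{j-1}^2m_j/m_k.\tag{A.6}
$$
Merging cubes can only increase a sum of squares of non-negative masses. So for $i\le j$, Lemma A.2 gives
$$\mathrm E\sum_{B\text{ of level }j}\Big(\int_Be_i\,dP_X\Big)^2\le\sum_{B\text{ of level }i}\mathrm E\varepsilon_i(B)^2\le C\lambda^2/m_k,$$
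and likewise for $e'_i$. By (A.5) and the Cauchy–Schwarz inequality, (A.6) has mean at most $C\lambda^4a_j^2m_j/m_k$ when $j<k$. For $j=k$, the same bound follows from $|\Delta_k|\le4a_{k-1}$ and $P_X(B)\le L/m_k$. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.1.** At depth $k$ there are at least $cn/(\lambda m_k)$ trials, and they are independent given $\mathcal F$. Lemma A.3 gives
$$
\Big\|\sum_k\bar W_k-(\theta_{j_1}-\theta_{j_0})\Big\|_2\le C\lambda^{7/2}\Lambda n^{-1/2}.\tag{A.7}
$$
Each of the three averages in (3.5) has bounded summands, which are independent given the preceding observations. Their conditional means add up to $J(0+)\mathrm E(wY)+\theta_{j_0}$. Their centred parts have $L_2$ norm at most $Cn^{-1/2}$.

It remains to bound the bias. By (A.2), Lemma A.2(ii) and $m_{j_1}\ge cn/\lambda$,
$$
|J(0+)\mathrm E(wY)+\theta_{j_1}-\theta|\le C/n+C\lambda^{3/2}\Lambda n^{-1/2}+2V_n,\tag{A.8}
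$$
where $V_n=\sum_{j\le j_0}a_{j-1}\int\sum_B\varepsilon_j(B)\,d\mu_n$ comes from the fits of $\tilde t$. If $s\le d/2$, then $V_n=0$. Otherwise Lemma A.2(i) gives
$$
\|V_n\|_2\le Cn^{-1/2}\sum_{j\ge1}j\,2^{-j(s-d/2)}\le Cn^{-1/2}.\tag{A.9}
$$
Now $\Lambda\le C\lambda^{-4}$ for $s>d/2$, and $\Lambda\le C\lambda n^{1/2-s/d}$ for $s\le d/2$. This proves both risk bounds.

There are $O(\lambda)$ depths, each running $O(\lambda)$ fits of $O(\lambda)$ bits. The pilots store $2^{O(j_0)}=\lambda^{O(1)}$ counts, and none when $j_0=0$. ∎

**Proof of Theorem 3.2.** The bound (A.7) and the first two terms of (A.8) are $o(n^{-1/2})$. We show that $\mathrm EV_n=o(n^{-1/2})$.

Fix $j$, $B$ and $u$, and let $\hat p$ be the fit at the rounded level $u_n$. Both $\hat\Psi$ and $e_j$ are 1-Lipschitz in $u$. So (A.3) holds up to $O(1/n)$, with $\Psi$ and $p^*$ taken at the fixed level $u$. The quantity $\Psi(\hat p,p^*)$ takes values in a fixed finite subset of $[0,\infty)$. By Hoeffding's inequality, it is zero except with exponentially small probability. Hence $\sqrt n\,\mathrm E\varepsilon_j(B)\to0$. The bounds used in (A.9) justify dominated convergence over $j$, $B$ and $u$.

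By (A.2) and Lemma A.2(i), the expected excess loss of each pilot tends to zero. Since the pilots are bounded, this remains true when the loss is evaluated at $u$ instead of $u_n$. The continuity assumption makes $Q(u|x)$ the unique minimizer of the convex conditional loss. Both pilots therefore converge to $Q(u|x)$ in measure.

By bounded convergence, $Z(\check t)$ and $Z(\tilde t)$, evaluated at a fresh observation, converge in $L_2$ to $w(X)\{Y^*-J(0+)Y\}$. Substituting this limit in the centred averages of (3.5) changes them by $o_p(n^{-1/2})$. So does restoring the first $\lfloor\sqrt n\rfloor$ observations. ∎

### Appendix B. Proof of Theorem 3.3

The function $K$ is Lipschitz. On $[-1,1]^{r+1}$ we therefore have
$$|D_\sigma|\le C\sigma,\qquad\|\nabla^2D_\sigma\|\le C/\sigma,\qquad\Big|K-\sum_{\sigma\ge\epsilon}D_\sigma\Big|\le C\epsilon.$$
There are $O(\lambda)$ scales, each using $O(N\lambda)$ bits. It suffices to show that the bias and standard deviation at each scale are $O(\epsilon)$.

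*Bias.* Let $g(x_0,\dots,x_r)=\mathrm ED_\sigma\{Q(u_0|x_0),\dots,Q(u_r|x_r)\}$, with the $u_l$ independent and uniform. Within a cube, each quantile curve varies by at most $Cm^{-s/d}$. Expand $D_\sigma$ about the quantiles at the centre of the cube. This writes $g$ as an additive function of $x_0,\dots,x_r$, plus a remainder of size $Cm^{-2s/d}/\sigma\le C\epsilon$.

An additive function has the same mean at independent uniform points of the cube as at one repeated uniform point. The mean score is therefore within $C\epsilon$ of $\int g(x,\dots,x)\,dx$.

*Variance.* Note that $\chi\ge c(T/m)^r$. Given the second half of a block, the $N_0$ scores are independent. The expected conditional variance of their average is at most $C\sigma^2/(N_0\chi)$.

Their conditional mean is $(m\chi)^{-1}\sum_Bg_B$, where $g_B$ depends only on the second-half observations in $B$. It satisfies $|g_B|\le C\sigma$, and vanishes if there are fewer than $r$ of them. Resampling one observation changes at most two terms. It changes none unless the old or new cube contains at least $r-1$ other observations, which has probability at most $2(T/m)^{r-1}$. By the Efron–Stein inequality, the conditional mean has variance at most
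$$C\sigma^2T(T/m)^{r-1}/(m\chi)^2\le C\sigma^2/(m\chi).$$
Since $N_0\le m$, the variance after averaging over blocks is at most $C\sigma^2/\mathcal N$, where $\mathcal N=(n/T)N_0(T/m)^r$.

Put $y=nN^{1/r}/m$. As $s\le d/4$, we have $y\ge c(\sigma/\epsilon)^{d/(2s)}\ge c(\sigma/\epsilon)^2$ and $n\ge\epsilon^{-2}$. If $m\ge n/2$, then $\mathcal N\ge cy^r$. Otherwise $\mathcal N\ge c\min(nN/m,n)\ge c\min(y,n)$. In both cases $\mathcal N\ge c(\sigma/\epsilon)^2$, as required. ∎

### Appendix C. Proof of Theorem 2.1(i)

We again take $J$ non-decreasing. We use Le Cam's argument. Suppose $\theta$ is constant under each of two priors, with values $\delta$ apart. If the two laws of the estimator are within total variation $1/2$, its maximal root mean squared error is at least $c\delta$.

For the term $n^{-1/2}$, let $Y$ be Bernoulli$(p)$ and independent of $X$. Then $\theta=\int_{1-p}^1J$. Take two values of $p$ at distance $cn^{-1/2}$, in a fixed interior interval on which $J(1-p)\ge c$.

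For the other term, let $1/h$ be an even integer and $m=h^{-d}$. Identify opposite faces of $[0,1]^d$. Take a smooth partition of unity $(\psi_i)$, formed from translates of a rescaled non-negative bump, with $\psi_i$ vanishing outside the open cube of side $2h$ centred at $ih$. At most $2^d$ of these functions are nonzero at any point. The Hölder norm of $\sum b_i\psi_i$ is at most $Cm^{s/d}\max|b_i|$.

#### C.1 Multiple collisions in a stream

Consider an array of bits with $m$ rows and $T$ columns, read one bit at a time, column by column. Let $p=1/m$ and $\alpha=Tp\le1/4$. Under $\mathbb P$, the bits are independent Bernoulli$(p)$ variables.

Under $\mathbb Q$, the rows are independent and each has at most $r$ ones. Let $\beta_t$ be the probability that a row has $r$ ones before column $t$. A row with fewer than $r$ ones so far receives a one in column $t$ with probability $p/(1-\beta_t)$. Inductively, every bit has mean $p$, so $\beta_t\le\alpha$ and this conditional probability lies in $[p,2p]$. It follows that $\beta_t\le(2\alpha)^r$.

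**Lemma C.1.** *For any algorithm with $M$ bits of state, the laws of the final state satisfy $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C_rM\alpha^r$.*

*Proof.* By convexity we may take the algorithm deterministic. Let $\mathrm H$ be the $L_2$ distance between root densities, so that $\mathrm H^2\le\mathrm{KL}$. All probabilities below refer to $\mathbb Q$.

Fix a row $i$. Let $S_t$ be the state before column $t$. Let $A_i$ and $V_i$ be the sets of positions of the ones in row $i$ before column $t$ and from column $t$ on, respectively. Write $\nu_t(A)$ for the law of $(S_t,(V_l)_{l\ne i})$ given $A_i=A$. Define
$$h_t(A)=\mathrm H\{\nu_t(A),\nu_t(\varnothing)\},\qquad\Sigma_i=\sum_{t'<t\le T}h_t(\{t'\})^2.$$

*Single ones.* The $A_i$ are independent given $V=(V_l)_l$, so the conditional mutual informations satisfy $\sum_iI(S_t;A_i|V)\le M$. Keep only the contribution of the event $V_i=\varnothing$. Independence of the rows then gives, for a certain mixture $\bar\nu$,
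$$I(S_t;A_i|V)\ge\sum_A\mathbb Q(A_i=A,V_i=\varnothing)\,\mathrm H^2\{\nu_t(A),\bar\nu\}.$$
The coefficient is at least $1/2$ for $A=\varnothing$, and at least $p(1-2p)^T\ge p/2$ for a singleton. By the triangle inequality, $p\sum_{t'<t}h_t(\{t'\})^2\le4I(S_t;A_i|V)$. Hence
$$p\sum_i\Sigma_i\le4TM.\tag{C.1}$$

*Several ones.* Let $A=\{t_1<\dots<t_j\}$ and $t_{j+1}=t$. Delete the elements of $A$ one at a time, earliest first. When $t_l$ is deleted, the two versions of row $i$ agree from column $t_{l+1}$ on. The two laws at time $t$ are therefore images of $\nu_{t_{l+1}}(\{t_l\})$ and $\nu_{t_{l+1}}(\varnothing)$ under the same map. So $h_t(A)\le\sum_lh_{t_{l+1}}(\{t_l\})$, and
$$\sum_t\sum_{|A|=j}h_t(A)^2\le j^2T^{j-1}\Sigma_i.\tag{C.2}$$

*Accumulating divergence.* Let $S$ be the state just before bit $(i,t)$. The bits are independent under $\mathbb P$. By the chain rule and data processing, reading this bit increases the divergence between the state laws by at most
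$$\mathrm E\,\mathrm{KL}\Big\{\mathrm{Ber}\Big(p\,\frac{1-\beta_tg}{1-\beta_t}\Big)\Big\|\,\mathrm{Ber}(p)\Big\}\le Cp\beta_t^2\,\mathrm E(1-g)^2\le Cp\beta_t\,\mathrm E(1-\sqrt g)^2.$$
Here $g=\mathbb Q(|A_i|=r\mid S)/\beta_t\le1/\beta_t$, and the bound is zero if $\beta_t=0$.

The last expectation is the squared Hellinger distance between the law of $S$ and its law given $|A_i|=r$. Compare both with its law given $A_i=\varnothing$. The state $S$ is a function of $(S_t,(V_l)_{l\ne i})$, and $\mathbb Q(A_i=A)\le(2p)^{|A|}$. By convexity, the increase is at most
$$Cp\Big\{p^r\sum_{|A|=r}h_t(A)^2+\alpha^r\sum_{j=1}^rp^j\sum_{|A|=j}h_t(A)^2\Big\}.$$
By (C.2), the sum over $t$ is at most $Cp^2\alpha^{r-1}\Sigma_i$. Summing over $i$ and using (C.1) gives $CM\alpha^r$. ∎

#### C.2 Polynomial weights

**Lemma C.2.** *Let $G$ be a polynomial of degree $r+1$ that is strictly increasing on $[0,1]$. There are finitely supported priors $\Pi_0,\Pi_1$ on three-point laws $F$ with the following properties. Under $\Pi_b$, $\int_0^1Q_F\,dG=b$ almost surely. The joint law of $r$ independent draws from $F$ is the same under both priors.*

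*Proof.* Consider laws on $\{0,1,2\}$ with $F(0)=v_1$ and $F(1)=v_2$, where $0<v_1<v_2<1$. Then $\int Q_F\,dG=2G(1)-G(v_1)-G(v_2)$. The probabilities for $r$ draws are polynomials of degree at most $r$ in $(v_1,v_2)$.

Choose $\gamma\in(2G(0),2G(1))$ that is not a sum of two complex critical values of $G$. The curve $G(v_1)+G(v_2)=\gamma$ has no affine singularities. It has none at infinity, because $v_1^{r+1}+v_2^{r+1}$ has distinct linear factors. It is therefore irreducible. By Bézout's theorem, no nonzero polynomial of degree at most $r$ vanishes on its arc in $\{0<v_1<v_2<1\}$.

Map each point to its vector of non-constant monomials of degree at most $r$. By the preceding paragraph, finitely many points of the arc map to the vertices of a full-dimensional simplex. Move these points slightly, onto the curve with a smaller value of $\gamma$. The barycentre of the old simplex still lies in the new one.

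Its two convex representations give priors with equal moments up to degree $r$ and different values of $\int Q_F\,dG$. A common increasing affine change of the support makes these values $0$ and $1$. ∎

Colour the indices $i$ by their parities, using colours $a=1,\dots,2^d$. The supporting cubes of each colour tile the torus. Apply Lemma C.2 to
$$G_a(v)=\int_{(a-1)2^{-d}}^{(a-1+v)2^{-d}}J(u)\,du.$$
Under hypothesis $b\in\{0,1\}$, draw independent laws $F_i$, each from the prior $\Pi_b$ for its colour.

To generate an observation, choose a label $i$ uniformly, and let $a$ be its colour. Take $X$ uniform on the supporting cube of $\psi_i$, and set
$$Y=a2^{-d-1}+\delta\psi_i(X)W,\qquad W\sim F_i,\qquad\delta=cm^{-s/d}.$$
Then $X$ is uniform on $[0,1]^d$, and the colour is uniform given $X$. For small $c$, different colours occupy disjoint ranges of $Y$. Thus for $v\in(0,1]$,
$$Q\{(a-1+v)2^{-d}\mid x\}=a2^{-d-1}+\delta\sum_{i\text{ of colour }a}\psi_i(x)Q_{F_i}(v).$$
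Conditions C2–C3 hold. Since $\sum\psi_i=1$, the curve $\xi$ is a fixed constant plus $b\delta$. Given any label sequence in which no label occurs more than $r$ times, the data have the same law under both hypotheses.

If $M\ge n$, take $m$ to be a large constant times $n^{1+1/r}$. Some label occurs $r+1$ times with probability at most $n^{r+1}/m^r\le1/2$. This proves the bound.

If $\lambda\le M<n$, take $m$ to be a large constant times $nM^{1/r}$, and let $T=6n$. We run the estimator on the bit array. Whenever a column has exactly one nonzero bit, we feed it an observation with that label, stopping after $n$ observations. With the $F_i$ fixed, this algorithm needs $M+O(\lambda)=O(M)$ bits.

Under $\mathbb P$, a column is used with probability at least $1/e$, and the labels used are independent and uniform. The simulation thus reproduces the true experiment with probability tending to one. Under $\mathbb Q$, the two hypotheses give the same law after averaging over the $F_i$. Apply Lemma C.1 and Pinsker's inequality conditionally on the $F_i$. The true laws of the estimator are then within total variation $C\{M(n/m)^r\}^{1/2}+o(1)\le1/2$. Hence $\mathcal R(n,M)\ge c(nM^{1/r})^{-s/d}$. ∎

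#### C.3 Non-polynomial weights

The colouring above fails for expected shortfall, whose weight is constant on all but at most one band. We use a random location shift instead.

Fix an integer $k\ge1$ and put $\omega=k+1$. Let $\varrho$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $f$ be its convolution with the Laplace density $e^{-|z|}/2$. Then $f>0$, $|f'|\le f$, all moments of $f$ are finite, and $\hat f$ is supported in $[-1,1]$.

Let $F_0$ be the distribution function of $f$. For $|\gamma|\le1/(2+2\omega)$, define
$$F_\gamma(z)=F_0(z)+\gamma f(z)\cos\omega z.$$
This is a distribution function with density $f+\gamma g\ge f/2$, where $\hat g$ is supported in $\pm\omega+[-1,1]$. Let $Q_\gamma$ be its quantile function.

*Separation.* We claim that some interval $[v,v+v']\subset(0,1)$ satisfies
$$\int_0^1J(v+v'u)\cos\{\omega Q_0(u)\}\,du\ne0.\tag{C.3}$$
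By the Weierstrass theorem, $\int_0^1u^N\cos\{\omega Q_0(u)\}\,du\ne0$ for some $N$. If (C.3) failed for every interval, it would also fail for every mollification of $J$, away from the endpoints. Differentiating $N$ times in $v'$ at zero would show that each mollification has zero $N$th derivative. Then $J$ would be a polynomial, a contradiction.

Put $\Xi(\gamma)=\int_0^1J(v+v'u)Q_\gamma(u)\,du$. The derivative $\partial_\gamma Q_\gamma$ is bounded by $2$, and equals $-\cos(\omega Q_0)$ at $\gamma=0$. So $\Xi'(0)\ne0$, and we can fix $\gamma$ with $\Xi(\gamma)\ne\Xi(-\gamma)$.

*The two priors.* Let $\zeta(x)=\sum\zeta_i\psi_i(x)$. The $\zeta_i$ are independent, with density a rescaling of $\varrho$ whose Fourier transform vanishes outside $(-2^{-d}/k,\,2^{-d}/k)$. Put $b=\int_v^{v+v'}J\big/\int_{v+v'}^1J$. The denominator is positive because $J$ is non-decreasing. Let $X$ be uniform and
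$$
Y=\begin{cases}
-1&\text{with probability }v,\\
\delta\{\zeta(X)+W\},\quad W\sim F_{\pm\gamma},&\text{with probability }v',\\
\tfrac12-b\delta\{\zeta(X)+W\},\quad W\sim F_0,&\text{otherwise.}
\end{cases}
$$
The sign of $\gamma$ is the hypothesis.

Clip all $\zeta_i$ and $W$ at $\pm n^{1/k}$, and set $\delta=cm^{-s/d}n^{-1/k}$. The three branches are then ordered, and C2–C3 hold. By the choice of $b$, the shift $\zeta(x)$ cancels from $\xi(x)$. Under each hypothesis, $\xi$ is therefore a non-random constant. The two constants differ by
$$\delta v'\{|\Xi(\gamma)-\Xi(-\gamma)|+o(1)\}\ge c\delta.$$
Take $m$ to be a large constant times $n^{1+1/k}$. Since all moments are finite, clipping affects the sample with probability $o(1)$. We may therefore compare the unclipped experiments.

*Indistinguishability.* Join two observations if some $\psi_i$ is nonzero at both covariates. A connected component with more than $k$ observations contains $k+1$ points within sup-distance $2kh$ of one of them. Such a component exists with probability at most $Cn(n/m)^k\le1/4$.

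Condition on the covariates and branches, and suppose that all components have size at most $k$. Different components are independent. Within a component, the variables $\zeta(X_l)+W_l$ from the last two branches have joint characteristic function
$$\prod_i\mathrm E\exp\Big\{\sqrt{-1}\,\zeta_i\sum_lz_l\psi_i(X_l)\Big\}\ \prod_l\{\hat f(z_l)\pm\gamma_l\hat g(z_l)\},\qquad\gamma_l\in\{0,\gamma\}.$$
Expand the second product. Only terms with an odd number of factors $\hat g$ depend on the hypothesis. Such a term vanishes unless $|\sum_lz_l|\ge\omega-k=1$.

But $\sum_i\sum_lz_l\psi_i(X_l)=\sum_lz_l$, and at most $2^dk$ indices $i$ contribute. So when $|\sum_lz_l|\ge1$, some inner sum has modulus at least $2^{-d}/k$, and the first product vanishes. The two conditional laws are therefore equal.

The total variation distance is at most $1/4+o(1)$. Hence $\mathcal R(n,\infty)\ge cn^{-(1+1/k)s/d-1/k}$. Taking $k$ large completes the proof. ∎

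## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. arXiv:2203.03032.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

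Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jaeger, J. and Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.

Jiang, R., Jones, M. C., Yu, K. and Wang, J. (2025). Average quantile regression: a new non-mean regression model and coherent risk measure. arXiv:2506.23059.

Li, Y., Zhang, S. and He, X. (2026). Expected shortfall regression via optimization. arXiv:2602.18865.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Rao, H., Weng, T., Jiang, Y. and Guo, X. (2026). Renewable high-dimensional expected shortfall regression. arXiv:2608.01115.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

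Wang, Y., Peng, L., Yu, Y. and Lian, H. (2026). Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data. arXiv:2612.03673.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhang, T. and Simon, N. (2021). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.
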